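# Learning Dynamical Systems with Symmetry and Stability: An Obstruction from Whitehead Torsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a vector field on $\mathbb R^n$ commutes with a finite group $G\subset O(n)$ and has a globally asymptotically stable equilibrium or compact set. We characterize when it can be approximated on compact sets by polynomial vector fields that have the same symmetry and whose global convergence is certified by a polynomial Lyapunov function. If every nonzero fixed subspace of a subgroup of $G$ has dimension at least six, the only obstruction is a Whitehead torsion, and every value of it occurs. For $q$-fold rotation of $\mathbb C^k$ with $k\ge3$, and for rings of $q$ identical cells with at least six states each, such approximation is always possible if and only if $q\in\{1,2,3,4,6\}$. For other $q$, some systems have an error floor that no degree, and no $C^1$ o-minimal Lyapunov function, can remove. In the case of an equilibrium, convergence of almost every trajectory can be imposed for every finite group.

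## 1. Preliminary: The Shell of a Dissipative Vector Field

Fix $n\ge2$ and a finite group $G\subset O(n)$. A vector field $g$ is *equivariant* if $g(\gamma x)=\gamma g(x)$ for all $\gamma\in G$. We compare vector fields on a compact set $\Omega$ by
$$\|f-g\|_\Omega:=\max_{x\in\Omega}|f(x)-g(x)|.$$
This metric also controls trajectories over finite horizons (Ahmadi and El Khadir, 2020, Proposition 1 of the supplement).

Throughout, $f$ is a $C^1$ vector field with two pieces of side information:

- $f$ is equivariant;
- a nonempty compact set $A$, invariant under $G$ and under the flow, is globally asymptotically stable.

The subspace fixed by $G$ is invariant under the flow, so it meets $A$. After a translation we assume $0\in A$.

The converse Lyapunov theorem (Wilson, 1969; Lin et al., 1996) gives a smooth coercive function $V\ge0$ with $V^{-1}(0)=A$ and $\langle\nabla V,f\rangle<0$ off $A$. We make $V$ invariant by averaging over $G$. Put
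$$B_c:=\{V\le c\},\qquad B:=B_1,\qquad \mu:=\min_{\partial B}\frac{-\langle\nabla V,f\rangle}{|\nabla V|}>0 .$$
Any field $g$ with $\|f-g\|_B<\mu$ points into $B$ along $\partial B$.

A *domain* is a compact invariant $n$-dimensional submanifold of $\mathbb R^n$ with smooth boundary. An example is the ball $D_r=\{|x|\le r\}$. For domains $Y\subset\operatorname{int}Y'$, the *shell* $[Y,Y']:=Y'\setminus\operatorname{int}Y$ is a cobordism from $\partial Y$ to $\partial Y'$. It is *trivial* if it is equivariantly diffeomorphic, as a cobordism, to $\partial Y\times[0,1]$. We call $f$ **untwisted** if $[D_r,B]$ is trivial for small $r$. Section 1.3 shows that this does not depend on the choices made.

A function is *tame* if it is $C^1$ and definable in an o-minimal expansion of the real field. This covers polynomials, rational functions, neural networks with smooth activations built from $\exp$ and $\log$, and analytic functions restricted to small balls (van den Dries and Miller, 1996). We write "sos" for "sum of squares of polynomials".

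### 1.1. Statement of the results

The first theorem holds for every finite group and every $n\ge2$.

**Theorem 1** *The following are equivalent.*

*(a) $f$ is untwisted.*

*(b) For every compact $\Omega$, every $\varepsilon>0$ and every neighborhood $U$ of $A$, there are an equivariant polynomial field $p$, a coercive polynomial $W$ and a number $c$ such that*
$$\|f-p\|_\Omega\le\varepsilon,\qquad \{W\le c\}\subset U,\qquad \langle\nabla W,p\rangle<0\ \text{ on }\{W\ge c\}.$$

*(c) There are a continuous equivariant field $g$ with $\|f-g\|_B<\mu$ and a coercive tame function $h$ with $\langle\nabla h,g\rangle<0$ outside $\operatorname{int}B$.*

*If $A=\{0\}$, these are also equivalent to each of the following.*

*(d) For every compact $\Omega$ and every $\varepsilon>0$, there are an equivariant polynomial field $p$ with $\|f-p\|_\Omega\le\varepsilon$, a polynomial $W$ with $W(0)=0$, and $\eta>0$, such that*
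$$W-\eta|x|^2\quad\text{and}\quad-\langle\nabla W,p\rangle$$
*are sos, the second vanishes only at $0$, and the Jacobian of $p$ at $0$ is Hurwitz.*

*(e) There is a locally Lipschitz equivariant field $g$ with $\|f-g\|_B<\mu$ and a globally asymptotically stable equilibrium that has a tame strict Lyapunov function in some neighborhood.*

So either sos-certified polynomial models reach every accuracy, or every tamely certified symmetric model has error at least $\mu$. The local Lyapunov function in (e) exists automatically if $g$ is $C^1$ with a Hurwitz Jacobian at the equilibrium, or if $g$ is an analytic gradient field. In these two cases the error floor needs no assumption about certificates.

The second theorem decides which alternative holds. Divide $S^{n-1}/G$ according to the conjugacy class of the stabilizer, and let $S_1,\dots,S_\ell$ be the connected components of the pieces. We call these the *strata*. Exactly one of them consists of free orbits. Let
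$$\mathcal W:=\bigoplus_{\alpha=1}^{\ell}\operatorname{Wh}(\pi_1S_\alpha),$$
where $\operatorname{Wh}(\pi)=K_1(\mathbb Z[\pi])/\{\pm\pi\}$ is the Whitehead group. We use the hypothesis

**(H)** for every subgroup of $G$, its fixed subspace is $\{0\}$ or has dimension at least $6$.

**Theorem 2** *The field $f$ determines an element $\tau(f)\in\mathcal W$, which is zero if $f$ is untwisted.*

*(i) Under (H), $f$ is untwisted if and only if $\tau(f)=0$. Every element of $\mathcal W$ is attained by a smooth equivariant gradient field for which $0$ is globally asymptotically stable.*

*(ii) Assuming only $n\ge6$, every element of the summand belonging to the free stratum is attained by such a field.*

*(iii) Let the cyclic group $C_q$ act on $\mathbb C^k$, $k\ge3$, by roots of unity, or on $(\mathbb R^m)^q$, $m\ge6$, by cyclic shifts. Then every $f$ is untwisted if and only if $q\in\{1,2,3,4,6\}$. For all other $q$, twisted fields exist on $(\mathbb R^m)^q$ whenever $mq\ge6$.*

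The last case includes periodic lattices of seven or more scalar variables.

The fields in Theorem 2 have a degenerate equilibrium. The next theorem shows that the obstruction also affects systems whose equilibria are all hyperbolic, and it gives the exact cost.

**Theorem 3** *Let $C_q$ act on $\mathbb C^k$ by roots of unity, with $k\ge3$ and $q\notin\{1,2,3,4,6\}$. There are a smooth invariant coercive function $F$ with exactly $2q+1$ critical points, all nondegenerate, a domain $Y$ containing them, and $\mu'>0$ with the following properties.*

*(i) Every invariant coercive polynomial $W$ with $\|\nabla F-\nabla W\|_Y<\mu'$ has at least $q$ critical points outside $Y$. It has at least $2q$ if they are nondegenerate.*

*(ii) $F$ is a limit, in $C^2$ on compact sets, of invariant coercive polynomials with exactly $4q+1$ critical points, all nondegenerate.*

*(iii) $F$ is such a limit of coercive polynomials with exactly $2q+1$ critical points, if invariance is not required.*

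Imposing a symmetry that the true system has can therefore force spurious equilibria on a polynomial gradient model of any degree. The last theorem shows that the damage can be confined to a null set of initial conditions.

**Theorem 4** *Let $A=\{0\}$, with $G$ and $n\ge2$ arbitrary. For every compact $\Omega$ and $\varepsilon>0$ there is an equivariant polynomial field $p$ with $\|f-p\|_\Omega\le\varepsilon$ such that all trajectories of $p$ are bounded in forward time, $0$ is an exponentially stable equilibrium, and almost every trajectory converges to $0$.*

One question is left open. We do not know whether a twisted $f$ can be approximated by equivariant polynomial fields that converge globally but have no tame Lyapunov function.

### 1.2. Earlier work

Ahmadi and El Khadir (2020, 2023) show that polynomial approximation can preserve any one of six convex kinds of side information, symmetry among them. They leave the exact imposition of combinations, and nonconvex constraints such as stability, to future work. The results above concern the combination of symmetry with global stability.

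Without symmetry, there are approximation theorems on bounded regions for Lyapunov functions (Peet, 2009; Jongeneel, 2026) and for stable neural models (Harting et al., 2026). There are also stable polynomial systems with no polynomial Lyapunov function (Ahmadi et al., 2011; Liu and Fitzsimmons, 2026). Those examples concern one fixed vector field. The obstruction here applies to all symmetric models in a uniform neighborhood of $f$.

The topology of Lyapunov level sets was studied by Wilson (1967), Grüne et al. (1999), Kvalheim and Sontag (2025) and Kvalheim (2025). This is the closest work in method. It has no group action, and the sublevel sets are standard balls for $n\ne4,5$.

We borrow several classical ideas. The infinite stacking of h-cobordisms in Section 3 goes back to Milnor (1961) and Stallings (1965). Lemma 6 is a curve selection argument in the manner of Milnor (1968). Lemma 9 is a variant of a result of Lasserre and Netzer (2007). The volume argument in Section 5 follows the idea of Rantzer (2001).

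### 1.3. Basic properties of shells

**Proposition 5** *Let $X=[Y,Y']$ be a shell.*

*(i) Suppose a continuous equivariant field $\xi$ on $X$ points out of $Y$ along $\partial Y$ and out of $Y'$ along $\partial Y'$. If $\langle\nabla h,\xi\rangle>0$ on $X$ for some $C^1$ function $h$, then $X$ is trivial.*

*(ii) Suppose $X$ is trivial. Let $h_0,h_1$ be smooth invariant functions near $\partial Y,\partial Y'$, constant on these hypersurfaces with values $c<c'$, and with positive outward derivatives. Then some smooth invariant function $X\to[c,c']$ without critical points agrees with $h_0,h_1$ near the two ends.*

*(iii) If two of the shells $[Y,Y']$, $[Y',Y'']$, $[Y,Y'']$ are trivial, so is the third.*

**Proof** (i) The strict inequalities survive when $\xi$ is replaced by a close smooth equivariant field. The function $h$ increases at a uniform rate along this field. Every trajectory therefore enters through $\partial Y$ and leaves through $\partial Y'$ in finite time. Rescaling the transit time to $1$ gives the product structure.

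(ii) Use coordinates $(y,t)\in\partial Y\times[0,1]$. Let $\chi_0(t),\chi_1(t)$ be cutoffs equal to $1$ near $t=0$ and $t=1$, respectively. Let $\beta(t)\ge0$ vanish near both ends and be positive wherever $\chi_0+\chi_1=0$. Put
$$k=\chi_0\,\partial_th_0+\chi_1\,\partial_th_1+b(y)\beta(t),$$
where $b$ is determined by $\int_0^1k\,dt=c'-c$. If the cutoffs have small supports, then $b>0$ and $k>0$. The function $c+\int_0^tk$ is the required one.

(iii) Attaching a trivial shell to one end of a cobordism amounts to attaching an equivariant collar. This does not change its equivariant diffeomorphism type (Bredon, 1972). ■

By (i), the shells $[B_c,B_{c'}]$ and $[D_r,D_R]$ are trivial. Hence, by (iii), for any $c>0$, small $r$ and large $R$,
$$f\text{ is untwisted}\iff[D_r,B_c]\text{ is trivial}\iff[B_c,D_R]\text{ is trivial}.\tag{1}$$
The large ball may be centered at any fixed point of $G$, since the shell between two such nested balls is trivial by (i).

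Now let $g$ be a locally Lipschitz equivariant field that points into $B$ along $\partial B$. Suppose it has a globally asymptotically stable compact invariant set in $\operatorname{int}B$, and let $B^g$ be a large sublevel set of an invariant Lyapunov function for $g$. Part (i) with $\xi=-g$ shows that
$$[B,B^g]\text{ is trivial.}\tag{2}$$
So $g$ is untwisted if and only if $f$ is. Taking $g=f$ shows that the definition does not depend on $V$.

## 2. Proof of Theorem 1

Taking $\Omega=B$, $\varepsilon<\mu$ and $U=\operatorname{int}B$ gives (b)⇒(c) and (d)⇒(e). We show that each of (c) and (e) implies (a), and then that (a) implies (b) and (d).

We use the Weierstrass theorem in the $C^k$ norm on a ball. Averaging over $G$ makes the approximating polynomials invariant or equivariant whenever the target is.

### 2.1. If $f$ satisfies (c) or (e)

**Lemma 6** *Let $h$ be tame. Suppose that $h$ is coercive, or that $h(0)=0$ and $h>0$ on a punctured neighborhood of $0$. Then for all large, respectively all small, $x\ne0$, the vector $\nabla h(x)$ is not of the form $\lambda x$ with $\lambda\le0$.*

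**Proof** The set $E$ of points $x\neq0$ where $\nabla h(x)$ has this form is definable. If the claim fails, o-minimality implies that $E$ meets the sphere of radius $t$ for all large, respectively small, $t$. Definable choice gives a curve $x(t)\in E$ with $|x(t)|=t$. It is $C^1$ after the interval is shrunk (van den Dries, 1998). Then
$$\frac{d}{dt}h(x(t))=\lambda(t)\langle x(t),x'(t)\rangle=\lambda(t)\,t\le0 .$$
In the first case this contradicts $h(x(t))\to\infty$ as $t\to\infty$. In the second it contradicts $0<h(x(t))\to0$ as $t\to0$. ■

**Proposition 7** *Let $Y$ be a domain with $0$ in its interior. Let $g$ be a continuous equivariant field pointing into $Y$ along $\partial Y$.*

*(i) If a coercive tame $h$ satisfies $\langle\nabla h,g\rangle<0$ outside $\operatorname{int}Y$, then $[Y,D_R]$ is trivial for large $R$.*

*(ii) If a tame $h$ with $h(0)=0$ satisfies $h>0$ and $\langle\nabla h,g\rangle<0$ on $Y\setminus\{0\}$, then $[D_r,Y]$ is trivial for small $r$.*

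**Proof** Averaging $h$ over the finite group $G$ preserves all hypotheses, so assume $h$ is invariant. By Lemma 6, near a large, respectively small, sphere the field
$$\xi_1=\frac{\nabla h}{|\nabla h|}+\frac{x}{|x|}$$
has positive inner product with both $\nabla h$ and $x$. Let $\chi$ be an invariant cutoff that equals $1$ on the sphere and is supported near it. Then $\xi=\chi\xi_1-(1-\chi)g$ and $h$ satisfy Proposition 5(i). ■

If (c) holds, Proposition 7(i) and (1) give (a).

Suppose (e) holds. The equilibrium of $g$ is fixed by $G$. It lies in $\operatorname{int}B$, because $g$ points into $B$ along $\partial B$. Translate it to the origin. Apply Proposition 7(ii) to a small sublevel set of a smooth invariant Lyapunov function for $g$. This shows that $g$ is untwisted, and by (2) so is $f$.

### 2.2. Two approximation lemmas

The converse requires polynomials that remain under control far outside the set on which they approximate.

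**Lemma 8** *Let $V_0$ be smooth, invariant and positive off the origin. Suppose $V_0=\kappa|x|^2$ near $0$ and $V_0=K|x|^2$ for $|x|\ge R$. Then, for some $\eta>0$, $V_0$ is a limit in $C^2(D_{R+1})$ of invariant polynomials $W$ such that*
$$W(0)=0,\qquad W-\eta|x|^2\text{ is sos},\qquad\langle\nabla W,x\rangle\ge\eta|x|^2\ \text{ for }|x|\ge R .$$

**Proof** Take $0<\eta<\inf V_0/|x|^2$. The function $a=(V_0/|x|^2-\eta)^{1/2}$ is smooth and invariant. Let $\tilde a$ be an invariant polynomial close to $a$ in $C^2(D_{R+3})$, and set
$$W=|x|^2(\eta+\tilde a^2)+|x|^2\Big(\frac{|x|}{R+2}\Big)^{2N}.$$
The first two properties are immediate. On $R\le|x|\le R+3$, the first summand already satisfies the radial inequality, and the second increases radially. On $|x|\ge R+3$, the radial derivative of the second summand dominates any fixed polynomial once $N$ is large. Finally, the second summand tends to $0$ in $C^2(D_{R+1})$ as $N\to\infty$. ■

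Note that $\nabla W(0)=0$. For a close approximation, the Hessian of $W$ is positive definite on a fixed ball around $0$, so that ball contains no other critical point.

**Lemma 9** *Let $u$ be a polynomial that is positive on $D_R$, and let $\Omega\subset\operatorname{int}D_R$ be compact. There are nonnegative invariant polynomials $P$, arbitrarily small on $\Omega$, such that $u+P$ is sos.*

**Proof** Write $s=|x|^2$. By Putinar (1993), $u=\sigma_0+\sigma_1(R^2-s)$ with $\sigma_0,\sigma_1$ sos.

The polynomial $(1+s)^m$ has a positive definite Gram matrix in the monomials of degree at most $m$. Hence $C(1+s)^m-\sigma_1$ is sos for suitable $C$ and $m$.

Let $t_N=R^2(s/R^2)^{2N}$. The univariate polynomial $R^2-s+t_N$ is nonnegative for all real $s$, so it is sos. With $P=C(1+s)^mt_N$ we get
$$u+P=\sigma_0+\sigma_1(R^2-s+t_N)+\big(C(1+s)^m-\sigma_1\big)t_N ,$$
which is sos. Also $P\to0$ on $\Omega$ as $N\to\infty$. ■

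### 2.3. If $f$ is untwisted

Choose $0<c_0<c_1<c_2<c_3$ with $B_{c_1}\subset U$ and $\Omega\subset B_{c_2}$. By (1), the shells $[D_r,B_{c_0}]$ and $[B_{c_3},D_R]$ are trivial. Applying Proposition 5(ii) to both, we obtain a smooth invariant function $V_0$ with
$$V_0=\kappa|x|^2\text{ on }D_r,\qquad V_0=V\text{ on }[B_{c_0},B_{c_3}],\qquad V_0=K|x|^2\text{ outside }D_R,\tag{3}$$
whose only critical point is $0$. Here $0<\kappa r^2<c_0$ and $KR^2>c_3$.

Let $W$ be a close approximation from Lemma 8, and put $c=(c_0+c_1)/2$. Then $0$ is the only critical point of $W$, and
$$\langle\nabla W,f\rangle<0\ \text{ on }[B_{c_0},B_{c_3}].\tag{4}$$
Moreover, $B_{c_0}\subset\{W<c\}$ and $\{W\le c\}\subset B_{c_1}$.

Let $\chi$ be an invariant cutoff equal to $1$ on $B_{c_2}$ and $0$ outside $B_{c_3}$. For small $\delta>0$, the field $g=\chi f-\delta\nabla W$ is close to $f$ on $\Omega$. By (4), $\langle\nabla W,g\rangle<0$ outside $\operatorname{int}B_{c_0}$.

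Choose an equivariant polynomial field $p_0$ so close to $g$ on $D_{R+1}$ that $\langle\nabla W,p_0\rangle<0$ on $[B_{c_0},D_{R+1}]$. Define
$$p=p_0-(|x|/R)^{2N}\nabla W .$$
On $[B_{c_0},D_{R+1}]$ both terms decrease $W$. For $|x|\ge R+1$ we have $|\nabla W|\ge\eta|x|$, so
$$\langle\nabla W,p\rangle\le\langle\nabla W,p_0\rangle-\eta^2|x|^2(|x|/R)^{2N}<0$$
once $N$ is large. The added term tends to $0$ on $\Omega\subset\operatorname{int}D_R$. This proves (b).

### 2.4. If $f$ is untwisted and $A=\{0\}$

Construct $W$ as in Section 2.3, choosing $c_1$ so that $|f|\le\varepsilon/3$ on $B_{c_1}$. Now let $0\le\chi\le1$ be an invariant cutoff equal to $1$ on $[B_{c_1},B_{c_2}]$ and supported in $[B_{c_0},B_{c_3}]$. Then $\|f-\chi f\|_\Omega\le\varepsilon/3$.

By (4), the field $v_0=\chi f/|\nabla W|^2$, extended by zero, is continuous and equivariant, and $\langle\nabla W,v_0\rangle\le0$. Fix $\delta>0$ with $3\delta|\nabla W|\le\varepsilon/3$ on $\Omega$. Choose an equivariant polynomial field $v$ so close to $v_0$ that
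$$u:=\delta-\langle\nabla W,v\rangle>0\quad\text{and}\quad|\nabla W|^2|v-v_0|\le\varepsilon/3\qquad\text{on }D_R .$$
Lemma 9 gives $P$ with $P\le\delta$ on $\Omega$ and $u+P$ sos. Define
$$p=|\nabla W|^2v-(2\delta+P)\nabla W .\tag{5}$$
This field is polynomial and equivariant, and $\|f-p\|_\Omega\le\varepsilon$. Furthermore,
$$-\langle\nabla W,p\rangle=|\nabla W|^2\,(\delta+u+P).\tag{6}$$
The right side is sos and vanishes only at critical points of $W$. At any such point $z$ we have $p(z)=0$ and
$$Dp(z)=-(2\delta+P(z))\,\nabla^2W(z).\tag{7}$$
The only critical point is $0$, where the Hessian is positive definite. This proves (d), and with it Theorem 1. ■

## 3. Proof of Theorem 2

An equivariant map is *isovariant* if it preserves stabilizers. A smooth compact $G$-cobordism is an *isovariant h-cobordism* if the inclusions of both ends are homotopy equivalences through isovariant maps.

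Such a cobordism $X$ on a closed $G$-manifold $M$ has a torsion $\tau(X,M)\in\bigoplus_\alpha\operatorname{Wh}(\pi_1M_\alpha)$, where the $M_\alpha$ are the strata of $M/G$. Its components are the Whitehead torsions of the strata of $X/G$, made compact by deleting tubular neighborhoods of smaller strata. The torsion is invariant under equivariant diffeomorphisms, vanishes on products, and is additive when cobordisms are stacked. We use the following classical result.

**Theorem 10 (Equivariant s-cobordism theorem; Browder and Quinn, 1975; Rothenberg, 1978; see Lück, 1989, §4)** *Suppose all strata of $M/G$ have dimension at least $5$. Then every value of the torsion is attained by an isovariant h-cobordism on $M$. Such a cobordism is trivial if and only if its torsion is zero.*

For free actions this is the ordinary s-cobordism theorem on $M/G$. The ordinary theorem also holds on a manifold with boundary, for cobordisms that are products over the boundary.

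### 3.1. The torsion of $f$

**Lemma 11** *The shells $[D_r,B_c]$ and $[B_c,D_R]$ are isovariant h-cobordisms.*

**Proof** Write $E(Y)=\mathbb R^n\setminus\operatorname{int}Y$. Choose $c'$ with $D_R\subset\operatorname{int}B_{c'}$, and consider the inclusions
$$E(B_{c'})\subset E(D_R)\subset E(B_c)\subset E(D_r).$$
Radial scaling and the flow of $\nabla V/|\nabla V|^2$ both preserve stabilizers. They show that each composite of two consecutive inclusions is an isovariant homotopy equivalence. The middle inclusion thus has a left and a right homotopy inverse. Hence all three inclusions are equivalences.

The flow retracts $E(B_c)$ onto $\partial B_c$, and therefore retracts $E(D_r)$ onto $[D_r,B_c]$. Scaling retracts $E(D_r)$ onto $\partial D_r$. So both ends of $[D_r,B_c]$ include as equivalences. The same argument applies to $[B_c,D_R]$, onto which $E(B_c)$ retracts radially. ■

Define
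$$\tau(f):=\tau([D_r,B],\partial D_r)\in\mathcal W .$$
By (2) and additivity, this does not depend on $V$ or $r$. It vanishes if $f$ is untwisted. Hypothesis (H) says that all strata of the sphere have dimension at least $5$, so under (H) the converse follows from Theorem 10.

### 3.2. If $G$ satisfies (H)

Fix $\tau\in\mathcal W$. By Theorem 10, there is an isovariant h-cobordism $X$ on $S^{n-1}$ with torsion $\tau$. On its other end there is one, $X'$, with torsion $-\tau$. Their union has torsion zero, so we may identify it with the round shell $[D_1,D_2]$. Put
$$Y:=D_1\cup X,\qquad\text{so that}\qquad X=[D_1,Y],\quad X'=[Y,D_2].$$

Now compare $Y$ with its dilate $2Y$. The shell $[Y,2Y]$ consists of $X'$ followed by $2X$. We compute all torsions in the strata of $\mathbb R^n\setminus\{0\}$. Dilation is isovariantly homotopic to the identity there, so $2X$ has torsion $\tau$. Hence $[Y,2Y]$ has torsion $-\tau+\tau=0$, and it is trivial.

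Choose a smooth invariant function $L$ near $\partial Y$ that vanishes on $\partial Y$ and has positive outward derivative. Near $\partial(2Y)$ set $L(x)=L(x/2)+1$. Extend $L$ across $[Y,2Y]$ by Proposition 5(ii), and then to $\mathbb R^n\setminus\{0\}$ by the rule
$$L(2x)=L(x)+1 .\tag{8}$$
The result is smooth and invariant, and has no critical points. By (8), $L-\log_2|x|$ is bounded, and the derivatives of $L$ of order $j\ge1$ are $O(|x|^{-j})$. It follows that
$$V:=\exp\big(L-e^{-L}\big),\qquad V(0):=0,$$
is smooth on $\mathbb R^n$, with all derivatives vanishing at $0$. It is coercive and positive definite, and $0$ is its only critical point.

The origin is therefore globally asymptotically stable for $f=-\nabla V$. Since $Y=\{V\le e^{-1}\}$, we have $\tau(f)=\tau$. This proves (i).

### 3.3. If only $n\ge6$ is assumed

Let $Q\subset S^{n-1}$ be the complement of an invariant open regular neighborhood of the points with nontrivial stabilizer. Then $Q/G$ is a compact manifold of dimension at least $5$, possibly with boundary, and it is a deformation retract of the free stratum.

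Given $\tau\in\operatorname{Wh}(\pi_1(Q/G))$, construct the cobordisms of Section 3.2 over $Q/G$, as products over the boundary. Lift them, and extend them as products over the rest of the sphere.

Both $X\cup X'$ and $X'\cup 2X$ are then products outside the part lying over $Q$, and that part has torsion zero. So the ordinary s-cobordism theorem replaces Theorem 10 at each step. The construction of $L$ and $V$ is unchanged. This proves (ii).

### 3.4. If $G$ is cyclic

The group $\operatorname{Wh}(C_q)$ is free abelian of rank $\lfloor q/2\rfloor+1-d(q)$, where $d(q)$ is the number of divisors of $q$. Each of its elements is represented by a unit of $\mathbb Z[C_q]$ (Cohen, 1973, §11; Oliver, 1988). In particular,
$$\operatorname{Wh}(C_q)=0\iff q\in\{1,2,3,4,6\}.$$
For example, if $t$ generates $C_5$, then $t+t^{-1}-1$ is a nontrivial unit with inverse $t^2+t^{-2}-1$.

Roots of unity act freely on the sphere of $\mathbb C^k$. There is a single stratum, and its fundamental group is $C_q$.

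For cyclic shifts of $(\mathbb R^m)^q$, there is one stabilizer type for each divisor $d$ of $q$, given by the sequences of exact period $d$. On the unit sphere these form $S^{md-1}$ with finitely many subspheres of codimension at least $m$ removed. For $m\ge6$ this set is connected and simply connected, $C_d$ acts freely on it, and (H) holds.

For arbitrary $m$ and $q\notin\{1,2,3,4,6\}$, the sequences of period less than $q$ have codimension at least $4$. The free stratum then still has fundamental group $C_q$.

The table collects these computations, which prove (iii).

| Symmetry | Range | $\mathcal W$ | Is every $f$ untwisted? |
|---|---|---|---|
| None | $n\ge6$ | $0$ | Yes |
| $f(-x)=-f(x)$ | $n\ge6$ | $0$ | Yes |
| $q$-fold rotation of $\mathbb C^k$ | $k\ge3$ | $\operatorname{Wh}(C_q)$ | Iff $q\in\{1,2,3,4,6\}$ |
| Ring of $q$ cells in $\mathbb R^m$ | $m\ge6$ | $\bigoplus_{d\mid q}\operatorname{Wh}(C_d)$ | Iff $q\in\{1,2,3,4,6\}$ |
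| Ring with $q\notin\{1,2,3,4,6\}$ | $mq\ge6$ | Contains $\operatorname{Wh}(C_q)$ | No |

■

**Remark** Consider the equivariant $C^1$ fields for which $0$ is globally asymptotically stable, with the topology of uniform convergence on compact sets. By (2), $\tau$ is locally constant on this space. In each negative case of the table, the space therefore has infinitely many components. Without symmetry it is path-connected for $n\ne4,5$ (Kvalheim, 2025).

## 4. Proof of Theorem 3

We use the following form of the existence and uniqueness theorems for h-cobordisms (Milnor, 1966, §11). On a closed connected manifold of dimension at least $5$, an h-cobordism whose torsion is represented by a $1\times1$ matrix can be built with one handle of index $2$ and one of index $3$.

Here $C_q$ acts freely off the origin, and every torsion is represented by a unit. So every shell in $\mathbb R^n\setminus\{0\}$ that is an isovariant h-cobordism, with a round sphere centered at $0$ as one end, carries an invariant Morse function that is constant on the ends and has exactly $2q$ critical points.

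Take $\tau\ne0$, and let $X=[D_1,Y]$ and $L$ be as in Section 3.2. Define $F$ to be $|x|^2$ on $D_1$, such a Morse function with values in $[1,2]$ on $X$, and $2+L$ outside $Y$. Join the pieces in thin collars by Proposition 5(ii). Then $F$ is smooth, invariant and coercive, and has $2q+1$ nondegenerate critical points. Put $\mu'=\min_{\partial Y}|\nabla F|$.

### 4.1. The lower bound

Let $W$ be as in (i). The field $-\nabla W$ points into $Y$ along $\partial Y$. If $W$ had no critical point outside $Y$, then Proposition 7(i) with $h=W$ would make $[Y,D_R]$ trivial. Proposition 5(iii) would then make $X$ trivial, contradicting $\tau\ne0$. Hence there is a critical point outside $Y$, and its orbit has $q$ elements.

Suppose all critical points outside $Y$ are nondegenerate. By Lemma 6, the map $\nabla W/|\nabla W|$ has degree $1$ on a large sphere. On $\partial Y$ its degree is the Euler characteristic of $Y$, which is $1$ because $Y$ retracts onto $D_1$. The indices of the critical points outside $Y$ therefore sum to zero. A single orbit contributes $\pm q$, so there are at least two orbits.

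### 4.2. The two constructions

Given a compact set $\Omega$, choose a sublevel set $Y'\supset Y\cup\Omega$ of $F$ and a large $R$. The shell $[Y',D_R]$ differs from $X'$ only by collars, so it is an isovariant h-cobordism.

For (ii), extend $F|_{Y'}$ across this shell by an invariant Morse function with $2q$ critical points, and continue it as $K|x|^2$ outside $D_R$. Apply Lemma 8. A close $C^2$ approximation has the same number of critical points in $D_{R+1}$, all nondegenerate. It has none outside, by the radial inequality. The total is $4q+1$.

For (iii), forget the action. The shell is now a simply connected h-cobordism of dimension at least $6$, so it is a product. Extend $F|_{Y'}$ without new critical points by Proposition 5(ii), and apply Lemma 8 with the trivial group. ■

## 5. Proof of Theorem 4

We repeat the construction of Section 2.4. The two shells $[D_r,B_{c_0}]$ and $[B_{c_3},D_R]$ need no longer be trivial, so $V_0$ may have critical points in them. We arrange that $\Delta V_0<0$ at each of these points.

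Both shells are connected by Lemma 11. On either one, solve
$$\Delta w=-\beta$$
with the two constant boundary values prescribed by (3). The solution is smooth up to the boundary, and it is invariant by uniqueness.

For $\beta=0$, the maximum principle and Hopf's lemma show that $w$ lies strictly between its boundary values in the interior. They also show that at both ends its derivative in the direction leading from the inner domain toward infinity is positive. These properties persist for small $\beta>0$.

Fix such a $\beta$, and modify $w$ in thin collars by Proposition 5(ii). This gives a smooth invariant function $V_0$ that satisfies (3), is positive off the origin, and has $\Delta V_0<0$ at every nonzero critical point.

Let $W$ be a close approximation from Lemma 8. Then (4) holds. The critical set of $W$ is $\{0\}\cup Z$, where $Z$ is compact, $0\notin Z$, and $\Delta W<0$ on $Z$. Define $p$ by (5). The estimate $\|f-p\|_\Omega\le\varepsilon$ and the identities (6) and (7) hold as before.

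By (6) and the coercivity of $W$, every trajectory is bounded in forward time and approaches either $0$ or $Z$. By (7), the origin is exponentially stable, and
$$\operatorname{div}p=-(2\delta+P)\,\Delta W>0\quad\text{on }Z .$$

Choose a compact neighborhood $\mathcal N$ of $Z$ on which $\operatorname{div}p\ge\lambda>0$. Let $\varphi_t$ be the flow of $p$, and let $\Lambda$ be the compact set of points whose forward trajectories stay in $\mathcal N$. Since $\varphi_t(\Lambda)\subset\Lambda$, Liouville's formula gives
$$e^{\lambda t}\operatorname{vol}(\Lambda)\le\operatorname{vol}(\varphi_t(\Lambda))\le\operatorname{vol}(\Lambda)\qquad(t\ge0).$$
Hence $\Lambda$ is null. Every point whose trajectory approaches $Z$ lies in $\bigcup_{j\in\mathbb N}\varphi_j^{-1}(\Lambda)$, which is also null. All other trajectories converge to $0$. ■
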